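# Optimal Power Flow over Tree Networks with Storage and Curtailable Generation: A Tight Approximation Ratio at Light Demand

Claude

*Autonomous unpublished manuscript*

Abstract— **Optimal power flow (OPF) over a tree has zero duality gap when loads may be over-satisfied. We ask how large the gap can be when they may not, and whether another efficient method can do better. We minimize the energy wasted in line losses and curtailment over a tree with storage, without shunts or line limits, whose lines have X/R ratio at most $\tau$. We assume that all generation can be curtailed, that no bus exports reactive power or stored energy, and that demand alone causes a small voltage drop, of order $\varepsilon$, which the lower voltage limit accommodates. Generation capacities are arbitrary and upper voltage limits may bind. We prove that the optimal value exceeds the dual bound by at most an explicit factor that tends to $1+\tau^2$ as $\varepsilon\to0$. A feasible schedule within this factor is obtained by semi-definite programming. Conversely, if charging limits may vary with time, approximating the optimal value within any constant factor below $1+\tau^2$ is NP-hard, however small $\varepsilon$ is.**

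## I. Motivation

The OPF problem is non-convex, and conic and semi-definite relaxations [2]–[4] are a standard tool for solving it globally. Bose, Gayme, Low and Chandy [1] proved that its duality gap vanishes over a tree, with or without storage, if a bus may be given more power than it demands. They observed that the worst-case error of earlier relaxations had not been characterized, and they left open what happens without over-satisfaction.

Later work mostly gives conditions for exactness; see [5] for a survey. Gan et al. [6] dispense with over-satisfaction when upper voltage limits do not bind. These limits do bind on feeders with much solar generation, and a two-bus example in [7] shows that the relaxation can then be inexact for minimizing losses plus curtailment. Exactness can be restored by shrinking the feasible set [6], [8], and it can be encouraged by penalties [9], [10]. Dai [11] combines the two classical types of condition region by region. In simulations, Bobo et al. [12] find that shrinking the feasible set can be costly, and that the direct relaxation fails once the voltage multipliers are large enough. With storage, Grangereau et al. [13] bound the gap of an instance a posteriori.

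On the negative side, AC feasibility is NP-hard over trees [14] and strongly NP-hard in general [15]. These results do not address feeders that have an obvious feasible point, namely the one with all generation turned off. The approximation scheme of [16] permits small constraint violations and requires bounded treewidth, which storage over a long horizon destroys.

In this paper we study the objective of [7] with storage and with exact loads. Write $\sigma=1+\tau^2$, where $\tau$ bounds the X/R ratios, and weight curtailment by $w$ relative to losses. We assume curtailable generation, no export of reactive power or stored energy, and light demand (Assumptions 1–3). In the limit of light demand, the number
$$\max\{1,\,w\sigma\}$$
is the worst-case ratio between the optimal value and the dual bound. It is also the best factor within which the optimal value can be approximated in polynomial time, unless P = NP. The lower bounds hold with the substation at the upper voltage limit, and the hardness result uses batteries with availability windows. Thus no polynomial-time strengthening of the relaxation in [1] has a better limiting worst case on this class.

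Section II states the problem. Section III-A derives an identity for the nodal prices. Sections III-B and III-C bound the gap, and Section III-D proves the matching hardness result.

## II. Problem formulation

The buses are $0,1,\dots,n$, where bus $0$ is the substation and $[n]:=\{1,\dots,n\}$. We neglect line limits. For complex numbers we write $a\cdot b:=\mathrm{Re}(a^*b)$.

*Assumption 1:* The network is a tree rooted at $0$, without shunts. Line $j$ joins bus $j\in[n]$ to its parent and has impedance $z_j=r_j+\mathbf i x_j$, with $r_j>0$ and $0\le x_j\le\tau r_j$. Here $\tau>0$ and $\sigma:=1+\tau^2$.

Whenever line $j$ is under discussion, $i$ denotes the parent of $j$. We use the following quantities.

- $\mathcal T_j$ is the set consisting of $j$ and its descendants. $\mathcal P_k$ is the set of lines on the path from $0$ to $k$.
- $Y$ is the admittance matrix, $V$ is the vector of voltages, and $v_k:=|V_k|^2$.
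- $J_k$ is the matrix whose only nonzero entry is a $1$ in position $(k,k)$. With $\Phi_k:=(Y^*J_k+J_kY)/2$ and $\Psi_k:=(Y^*J_k-J_kY)/2\mathbf i$, the injection at bus $k$ is $S_k=V^*\Phi_kV+\mathbf i\,V^*\Psi_kV$. The real line loss is $\sum_{k=0}^n\mathrm{Re}\,S_k$.
- $g_k(t)\in[0,\overline g_k(t)]$ is the real generation at bus $k\in[n]$ in period $t=1,\dots,T$.
- $d_k(t)=P_k^D(t)+b_k(t+1)-b_k(t)+\mathbf i q_k(t)$ is the demand. The load $P_k^D(t)$ is fixed. The state of charge satisfies $0\le b_k(t)\le B_k$, with $b_k(1)$ given. The increment $b_k(t+1)-b_k(t)$ and the net reactive demand $q_k(t)$ lie in given compact intervals that may depend on $t$.

Let $\mathcal D$ be the polytope of demand schedules so defined.

*Assumption 2:* $\mathcal D$ is nonempty, and every $d\in\mathcal D$ has $\mathrm{Re}\,d_k(t)\ge0$ and $\mathrm{Im}\,d_k(t)\ge0$.

Thus a battery discharges only into its local load. An inverter may absorb reactive power or supply the local reactive load. For a vector $S$ of injections at the buses in $[n]$, define the voltage drop index
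$$e(S):=\max_{k\in[n]}\sum_{j\in\mathcal P_k}|z_j|\sum_{l\in\mathcal T_j}|S_l| .$$

*Assumption 3:* There is a number $\varepsilon<1/(9\sigma+6)$ with $e(d(t))<\varepsilon$ for all $d\in\mathcal D$ and all $t$. The limits on the squared voltages satisfy $\underline W\le1-3\varepsilon$ and $1\le\overline W<\infty$.

No assumption involves $\overline g$. We put
$$\nu:=\frac{\varepsilon}{1-6\varepsilon},\qquad \kappa:=\frac1\sigma-9\nu .$$
Assumption 3 gives $\kappa>0$ and $0<\varepsilon<1/15$. For a weight $w>0$, the OPF problem is the following.

**Primal Problem** ($P$)**:**
$$\underset{V,\,g,\,d\in\mathcal D}{\text{minimize}}\quad\sum_{t=1}^T\Big[\sum_{k=0}^nV(t)^*\Phi_kV(t)+w\sum_{k\in[n]}\big(\overline g_k(t)-g_k(t)\big)\Big]$$
subject to, for all $t$ and all $k\in[n]$,
$$S_k(t)=g_k(t)-d_k(t),\qquad 0\le g_k(t)\le\overline g_k(t),$$
$$v_0(t)=1,\qquad \underline W\le v_k(t)\le\overline W .$$

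Power balance is an equality, so no load is over-satisfied. For $w=1$ the objective is the total energy wasted.

Let $DP$ be the Lagrangian dual of $P$. Its own dual, $DDP$, is obtained from $P$ by replacing each $V(t)V(t)^*$ with a matrix $W(t)\succeq0$. Large voltage multipliers make the matrix inequalities of $DP$ strict, so $DP$ and $DDP$ have a common optimal value $d_*$. We denote the optimal value of $P$ by $p_*$, so that $d_*\le p_*$.

## III. Bounds on the duality gap

We take the following steps.

1) Express the change of the nodal price across a line in terms of the subtree below it.
2) Confine the prices to a fixed convex set when $w\le\kappa$. The rank argument of [1] then closes the gap.
3) For larger $w$, keep the relaxed storage schedule and re-dispatch each period with weight $\kappa$.
4) Show that improving on the limiting ratio would approximate the independence number of a graph.

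### A. Identities for tree networks

Let $I_j:=(V_j-V_i)/z_j$. Let $F_j:=V_iI_j^*$ be the power that line $j$ delivers to bus $i$, and let $L_j:=\sum_{k\in\mathcal T_j}r_k|I_k|^2$. The branch flow equations [17] are
$$F_j=\sum_{k\in\mathcal T_j}\big(S_k-z_k|I_k|^2\big),\tag{1}$$
$$V_jV_i^*=v_i+z_jF_j^*=:c_j+\mathbf i s_j,\qquad v_j=v_i+2z_j\cdot F_j+|z_jI_j|^2 .\tag{2}$$
Since $z_j\cdot z_k\ge0$, they imply
$$v_j-v_i\le2z_j\cdot\sum_{k\in\mathcal T_j}S_k .\tag{3}$$

We use the rank bound on which [1] is based.

*Lemma 3.1* ([1, Lemma 3.2]): If the nonzero off-diagonal entries of a Hermitian positive semi-definite matrix form a connected tree on its index set, then its null space has dimension at most one.

The next lemma is a standard fixed point estimate; compare [18].

*Lemma 3.2:* Fix $V_0\neq0$ and injections $S$ with $e(S)\le v_0/4$. Then some voltage vector realizes $S$ and has $v_k\ge v_0-3e(S)$ for all $k$.

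*Proof:* Write $e=e(S)$ and $a=(\sqrt{v_0}-\sqrt{v_0-4e})/2$, so that $a(\sqrt{v_0}-a)=e$. The map
$$V_k\mapsto V_0+\sum_{j\in\mathcal P_k}z_j\sum_{l\in\mathcal T_j}(S_l/V_l)^*$$
sends the set $\{|V_k-V_0|\le a,\ k\in[n]\}$ into itself. By Brouwer's theorem it has a fixed point, and this point realizes $S$. Finally,
$$v_k\ge(\sqrt{v_0}-a)^2=\tfrac12\big(v_0-2e+\sqrt{v_0(v_0-4e)}\big)\ge v_0-3e.\qquad∎$$

By Lemma 3.2 and (3), problem $P$ is feasible with $g=0$ and any $d\in\mathcal D$.

Given prices $\pi_k=\lambda_k+\mathbf i\mu_k$ and real numbers $\gamma_k$, let
$$A:=\sum_{k=0}^n(\lambda_k\Phi_k+\mu_k\Psi_k+\gamma_kJ_k).$$
Write $y_{kl}$ for the admittance of the line between adjacent buses $k\sim l$. Then $V^*AV=\sum_k(\pi_k\cdot S_k+\gamma_kv_k)$, and the entries of $A$ that can be nonzero are
$$A_{kk}=\gamma_k+\sum_{l\sim k}\mathrm{Re}(\pi_ky_{kl}),\qquad A_{kl}=-\tfrac12(\pi_ky_{kl}+\pi_l^*y_{kl}^*)\quad(k\sim l).\tag{4}$$

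*Lemma 3.3:* Suppose $AV=0$. Put $\hat\pi_j:=(\pi_i+\pi_j)/2$ and $R_j:=\sum_{k\in\mathcal T_j}(\pi_k\cdot S_k+\gamma_kv_k)$. Then
$$\tfrac12c_j(\pi_j-\pi_i)=\mathbf i s_j\hat\pi_j-z_jR_j .\tag{5}$$

*Proof:* The conjugate of the equation $2V_k^*(AV)_k=0$ is
$$\pi_k^*S_k+\sum_{l\sim k}y_{kl}(\pi_kv_k-\pi_lV_kV_l^*)+2\gamma_kv_k=0 .$$
Also $\pi_kS_k^*=\sum_{l\sim k}y_{kl}(\pi_kv_k-\pi_kV_lV_k^*)$. Hence
$$2(\pi_k\cdot S_k+\gamma_kv_k)=\sum_{l\sim k}y_{kl}(\pi_lV_kV_l^*-\pi_kV_lV_k^*).$$
The summand is antisymmetric in $k$ and $l$. Summing over $k\in\mathcal T_j$ therefore leaves
$$2z_jR_j=\pi_iV_jV_i^*-\pi_jV_iV_j^*,\tag{6}$$
which is (5). ∎

### B. Case 1: Curtailment has small weight

*Theorem 3.4:* Suppose Assumptions 1–3 hold, $T=1$, the demand $d$ is fixed, and $w\le\kappa$. Then $DDP$ has a unique optimal $W$, and it has rank one.

Up to a constant, the objective is $\mathrm{tr}(\Phi_0W)+\alpha\sum_kg_k$ with $\alpha:=1-w$. We first study a modified relaxation. It has no lower voltage limits, and its upper limits $\overline W_k$ increase strictly along every path from the root, starting from $\overline W_0:=1$.

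Put $\pi_0:=1$. The KKT conditions of the modified relaxation consist of feasibility and the following.

- $A\succeq0$ and $AW=0$.
- For $k\in[n]$, $\gamma_k\ge0$ and $\gamma_k(\overline W_k-W_{kk})=0$.
- For $k\in[n]$, $g_k$ minimizes $(\alpha-\lambda_k)g$ over $[0,\overline g_k]$. In particular, $g_k>0$ implies $\lambda_k\ge\alpha$.

Let $\Lambda:=1+3\nu$ and $\lambda_c:=\Lambda\tau^2/\sigma$. Since $\alpha\ge\tau^2/\sigma+9\nu$, we have
$$\frac{\Lambda\varepsilon}{1-3\varepsilon}=\nu,\qquad 1>\alpha-4\nu\ge\lambda_c+2\nu .\tag{7}$$
Define the compact convex set
$$\mathcal K:=\{\pi=\lambda+\mathbf i\mu:\ |\pi|\le\Lambda,\ \ \lambda-\mu/\tau\le\Lambda,\ \ \lambda\ge\lambda_c+2\nu\}.$$
Its interior contains $1$. For $\pi\in\mathcal K$ and any line $k$,
$$\pi\cdot z_k\ge r_k\big(\lambda-\tau^2(\Lambda-\lambda)\big)=\sigma r_k(\lambda-\lambda_c)>0 .\tag{8}$$

*Lemma 3.5:* Consider a KKT point of the modified relaxation with all $\pi_k\in\mathcal K$. Then $W$ has rank one, $W_{kk}\ge1-3\varepsilon$ for all $k$, and all $\pi_k$ lie in the interior of $\mathcal K$.

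*Proof:* Since $\mathrm{Re}(\pi/z)=\pi\cdot z/|z|^2$, equations (4) and (8) give $\mathrm{Re}\,A_{ij}<0$ on every line. By Lemma 3.1, $W=VV^*$ with $AV=0$. Put
$$G_j:=\sum_{k\in\mathcal T_j}g_k,\qquad D_j:=\sum_{k\in\mathcal T_j}|d_k|,\qquad \varepsilon_j:=\sum_{l\in\mathcal P_j}|z_l|D_l<\varepsilon ,$$
with $\varepsilon_0=0$.

*Step 1: Losses and voltages.* We show by induction from the root that
$$\sigma L_j\le G_j+D_j/2,\qquad v_j\ge1-3\varepsilon_j,\qquad c_j\ge1-3\varepsilon_j .\tag{9}$$
Assume $v_i\ge1-3\varepsilon_i$. Apply Lemma 3.2 to the tree $\{i\}\cup\mathcal T_j$, with root voltage $V_i$ and injections $-d_k$. Their index is at most $\varepsilon-\varepsilon_i\le v_i/4$. Let $V'$ consist of the resulting voltages on $\mathcal T_j$ and agree with $V$ elsewhere.

By Lemma 3.2 and (3), we have $1-3\varepsilon\le v_k'\le v_i$ on $\mathcal T_j$. Consequently
$$\sum_{k\in\mathcal T_j}|z_k||I_k'|^2\le\sum_{k\in\mathcal T_j}\frac{|z_k|D_k^2}{1-3\varepsilon}\le\frac{\varepsilon D_j}{1-3\varepsilon}=\frac{\nu D_j}{\Lambda}.$$
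The second inequality follows by expanding one factor $D_k$ and exchanging the sums.

If $k\in\mathcal T_j$ and $\gamma_k>0$, then $v_k=\overline W_k>v_i\ge v_k'$. Outside $\mathcal T_j$ only the injection at $i$ changes, and it changes by $F_j-F_j'$. Using (1) and (8), we get
$$0\le V'^*AV'-V^*AV\le\pi_i\cdot(F_j-F'_j)-\alpha G_j\le(\lambda_i-\alpha)G_j-\sigma(\lambda_i-\lambda_c)L_j+\nu D_j .$$
Since $\alpha\ge\lambda_c$ and $\lambda_i-\lambda_c\ge2\nu$, the first claim in (9) follows.

Next, $z_j\cdot z_k\le\sigma r_jr_k$, so (1) gives
$$z_j\cdot F_j\ge r_j(G_j-\sigma L_j)-|z_j|D_j\ge-\tfrac32|z_j|D_j.$$
The other two claims now follow from (2).

We record three consequences. By (1),
$$s_j=x_j\Big(G_j-L_j-\sum_{\mathcal T_j}\mathrm{Re}\,d_k\Big)+r_j\sum_{\mathcal T_j}\big(x_k|I_k|^2+\mathrm{Im}\,d_k\big).$$
This lies between $x_j(G_j-L_j-D_j)$ and $\tau r_j\max\{G_j,L_j\}+r_jD_j$. Using (9), $\tau/\sigma\le1/2$ and the KKT conditions, we obtain
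$$s_j\ge-\tfrac32x_jD_j,\qquad s_j\le\tau r_jG_j+\tfrac54r_jD_j,\qquad R_j\ge\alpha G_j-\Lambda D_j .\tag{10}$$
Let $\nu_j:=\nu\varepsilon_j/\varepsilon<\nu$ and $\delta_j:=\nu_j-\nu_i$. By (7) and (9), $\Lambda|z_j|D_j/c_j\le\delta_j$. In Steps 2–4 we write $\hat\pi_j=\hat\lambda+\mathbf i\hat\mu$. This point lies in $\mathcal K$ by convexity.

*Step 2: The modulus.* Take the dot product of (5) with $\hat\pi_j$. By (8) and (10),
$$\tfrac14c_j(|\pi_j|^2-|\pi_i|^2)=-(z_j\cdot\hat\pi_j)R_j\le\Lambda|z_j|D_j|\hat\pi_j| .$$
Since $|\pi_i|+|\pi_j|\ge2|\hat\pi_j|$, this gives $|\pi_j|\le|\pi_i|+2\delta_j$. Hence $|\pi_j|\le1+2\nu_j<\Lambda$.

*Step 3: The oblique side of $\mathcal K$.* Let $h_k:=\lambda_k-\mu_k/\tau$. We show by induction that $h_j\le1+3\nu_j<\Lambda$. If $\mu_j\ge0$, this follows from Step 2.

Suppose $\mu_j<0$, and write $a^+=\max\{a,0\}$. Then $\hat\mu\le\mu_i^+/2$. As in (8), $\hat\lambda+\tau\hat\mu>0$. So (5) and (10) give
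$$\tfrac12c_j(h_j-h_i)=-\frac{s_j}{\tau}(\hat\lambda+\tau\hat\mu)-\Big(r_j-\frac{x_j}\tau\Big)R_j\le\tfrac32D_j\big(r_j\Lambda+x_j\mu_i^+/2\big).$$
Thus $h_j\le h_i+3\delta_j+\frac32\delta_j\mu_i^+$. Since $\frac32\delta_j<1/(6\sigma)<1/\tau$, we conclude that
$$h_j\le\max\{h_i,\lambda_i\}+3\delta_j\le1+3\nu_j.$$

*Step 4: Subtrees with generation.* The real part of (5) is $\frac12c_j(\lambda_j-\lambda_i)=-s_j\hat\mu-r_jR_j$. We bound the right side using (10).

- If $\hat\mu\ge0$, it is at most $(\frac32x_j+r_j)\Lambda D_j\le2\Lambda|z_j|D_j$.
- If $\hat\mu<0$, then $|\hat\mu|\le\tau(\Lambda-\lambda_c)=\Lambda\tau/\sigma$. Hence $\tau|\hat\mu|\le\alpha$ and $|\hat\mu|\le\Lambda/2$. The right side is at most $r_j(\tau|\hat\mu|-\alpha)G_j+\frac{13}8\Lambda r_jD_j\le2\Lambda|z_j|D_j$.

So $\lambda_j-\lambda_i\le4\delta_j$ on every line. If $G_j>0$, some $k\in\mathcal T_j$ has $\lambda_k\ge\alpha$. Summing along the path from $j$ to $k$ gives $\lambda_j>\alpha-4\nu\ge\lambda_c+2\nu$.

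*Step 5: Subtrees without generation.* It remains to show that $\lambda_j\ge\lambda_i$ when $G_j=0$. Such a bus then inherits the strict lower bound from the root or from an ancestor covered by Step 4.

For any line $j$, let $y=1/z_j$ and
$$\omega_j:=-2V_i^*A_{ij}V_j=(\pi_iy+\pi_j^*y^*)V_jV_i^* .$$
By (6), $\omega_j=2R_j+2\,\mathrm{Re}(\pi_jyV_iV_j^*)$, which is real. Therefore $\mathrm{Re}(\pi_iy+\pi_jy)=\omega_jc_j/(v_iv_j)$, and $\omega_j>0$ by (8) and (9). Put
$$E_j:=\mathrm{Re}(\pi_jy)v_j-\omega_j/2,\qquad E_j':=\mathrm{Re}(\pi_iy)v_i-\omega_j/2 .$$
Then
$$\frac{E_j}{v_j}+\frac{E_j'}{v_i}=-\frac{\omega_j|V_i-V_j|^2}{2v_iv_j}\le0,\qquad \gamma_jv_j+E_j+\sum_{l\text{ child of }j}E_l'=0,$$
where the second relation is $V_j^*(AV)_j=0$.

Now let $G_j=0$. By (3), $v_k\le v_i<\overline W_k$ on $\mathcal T_j$, so $\gamma_k=0$ there. Induction from the leaves gives $E_k\ge0\ge E_k'$ on $\mathcal T_j$. Finally, by (2),
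$$\pi_j-\pi_i=z_j\Big(2\,\mathrm{Re}(\pi_jy)-\frac{\omega_j}{V_jV_i^*}\Big)=\frac{2z_jE_j}{v_j}-\frac{\omega_j|z_j|^2F_j}{v_iv_j}.$$
The real part is nonnegative because $\mathrm{Re}\,F_j\le0$. ∎

*Proof of Theorem 3.4:* In the modified relaxation, replace $(d,\overline g)$ by $(\theta d,\theta\overline g)$ with $\theta\in[0,1]$. Let $\mathcal S$ be the set of all KKT points $(\theta,W,g,\pi,\gamma)$.

Perturb the right sides of the balance equations, of $W_{00}=1$ and of the voltage limits. Since $\overline W_k>1$ for $k\in[n]$, Lemma 3.2 and (3) show that $g=0$ remains feasible for all perturbations in a ball whose radius does not depend on $\theta$. On this ball the optimal value is convex and bounded, uniformly in $\theta$. Its subgradients at the origin give the multipliers, which therefore exist and are uniformly bounded.

It follows that $\mathcal S$ is compact. For each $\theta$ its section is the product of the primal and dual solution sets, which is nonempty and convex. Hence $\mathcal S$ is connected.

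The subset of $\mathcal S$ on which all $\pi_k\in\mathcal K$ is closed. By Lemma 3.5 it is also open. It contains the point with $\theta=0$, $W=\mathbf 1\mathbf 1^*$, $g=0$, $\pi=\mathbf 1$ and $\gamma=0$, at which $A$ is the Laplacian $\mathrm{Re}\,Y$. So this subset is all of $\mathcal S$.

Take $\theta=1$ and $\overline W_k=\overline W+\xi|\mathcal P_k|$ for $k\in[n]$, and let $\xi\downarrow0$. The prices stay in $\mathcal K$, and $\gamma$ stays bounded because $AV=0$ and $v_k\ge1-3\varepsilon$. Any limit point has $W_{kk}\ge1-3\varepsilon\ge\underline W$. It is therefore a KKT point of $DDP$, with zero multipliers on the lower voltage limits.

By (8) and Lemma 3.1, its matrix $A$ has nullity one. Every optimal $W$ satisfies $AW=0$ and $W_{00}=1$, and the claim follows. ∎

### C. Case 2: Curtailment has arbitrary weight

Our first main result is the following.

*Theorem 3.6:* Suppose Assumptions 1–3 hold. Then, for any horizon and any generation capacities,
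$$d_*\le p_*\le\max\Big\{1,\ \frac{w\sigma}{1-9\nu\sigma}\Big\}\,d_* .$$
A feasible point of $P$ that meets the upper bound is obtained from the solutions of $T+1$ semi-definite programs.

*Proof:* Let $f_w$ denote the objective with weight $w$, and let $w':=\min\{w,\kappa\}$. Take an optimal solution $(W,g,d)$ of $DDP$. For each $t$, solve the one-period relaxation with demand $d(t)$ and weight $w'$.

By Theorem 3.4 these solutions have rank one. Together with $d$ they form a feasible point $(V',g',d)$ of $P$. Losses and curtailment are nonnegative, and $(W(t),g(t))$ is feasible for the one-period relaxation. Hence
$$f_w(V',g')\le\frac w{w'}f_{w'}(V',g')\le\frac w{w'}f_{w'}(W,g)\le\frac w{w'}\,d_* .\qquad∎$$

*Remark 1:* The proof never alters the relaxed storage schedule, so it applies to any polytope $\mathcal D$ that satisfies Assumptions 2 and 3. The factor does not depend on $n$ or $T$. For $w=1$, $\tau=1/2$ and $\varepsilon=0.02$ it is below $1.7$.

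*Proposition 3.7:* There are three-bus, one-period instances without demand that satisfy Assumptions 1–3 for every $0<\varepsilon<1/(9\sigma+6)$ and have $p_*/d_*\ge w\sigma-o(1)$.

*Proof:* Take the path $0,1,2$ with both impedances equal to $z=1+\mathbf i\tau$. Let $\underline W=0.8$, $\overline W=1$, $\overline g_1=\xi$ and $\overline g_2=0$, and let $\xi\downarrow0$.

In $P$ we have $I_2=0$, so $v_1-1=2g_1-\sigma g_1^2/v_1$. For small $\xi$ this forces $g_1=0$. Hence $p_*=w\xi$.

For $DDP$, apply Lemma 3.2 to line 1 alone, with injection $\xi(1-z/\sigma)$. Since $z\cdot(1-z/\sigma)=0$, we get $1-O(\xi)\le v_1\le1$ by (3). Put $u=v_1-\xi$, $V_2=uV_1/v_1$ and
$$W=VV^*+(u-u^2/v_1)J_2\succeq0 .$$
Then $W_{12}=W_{22}=u$. Thus bus 2 injects nothing, and line 2 draws $z\xi/\sigma$ from bus 1. So $W$ is feasible with $g_1=\xi$, and $d_*\le\xi/\sigma+O(\xi^2)$. ∎

Thus the worst-case value of $p_*/d_*$ tends to $\max\{1,w\sigma\}$ as $\varepsilon\to0$.

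### D. With storage the ratio cannot be improved

The gap in Proposition 3.7 comes from a fictitious current, which a single valid inequality would remove. One might therefore expect a stronger relaxation to have a better ratio. Our second main result rules this out unless P = NP.

*Theorem 3.8:* Fix rational numbers $\tau,w>0$, a number $0<\varepsilon<1/(9\sigma+6)$, and a number $\rho$ with $1\le\rho<w\sigma$. Given an instance that satisfies Assumptions 1–3 and a rational $a>0$, it is NP-hard to distinguish $p_*\le a$ from $p_*>\rho a$. This holds for trees of depth three in which every line has X/R ratio $\tau$, all injections at buses in $[n]$ are real, $\underline W=0.8$ and $\overline W=1$.

The idea is that one unit of loss below a bus at its voltage limit makes room for $\sigma$ units of generation. Avoiding curtailment then requires *maximizing* a convex quadratic function over a polytope, a problem known to be hard to approximate in general [19]. We realize a suitable polytope with voltage limits and batteries. The use of clique constraints together with Ramsey's theorem is borrowed from Chekuri and Khanna [20].

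We need two published facts.

- For each fixed $\beta\in(0,1/2)$, it is NP-hard to distinguish $m$-vertex graphs with independence number at least $m^{1-\beta}$ from those with independence number at most $m^\beta$ [21], [22].
- A graph with no $K$-clique and independence number $s$ has fewer than $\binom{s+K-1}{K-1}\le(s+1)^{K-1}$ vertices [23].

*Proof:* Fix an integer $K>7$ with $w\sigma(1-7/K)>\rho(1+1/K)$, and let $\beta=1/(K+1)$. Given a graph with $m$ vertices, list its $K$-cliques and let $q$ be their number. Put
$$M:=\lceil m^{1-\beta}\rceil,\qquad N:=m+Kq+3,\qquad\eta:=N^{-4},\qquad a:=(1+1/K)M\eta^2 .$$
Asymptotic notation refers to $m\to\infty$, with constants that depend only on $\tau$, $w$ and $K$. We may assume that $m$ is large.

*Step 1: The instance.* Bus 1 is the only child of bus 0, and its children are buses 2 and 3. Bus 3 has one child $(u,C)$, called a leaf, for each $K$-clique $C$ and each vertex $u\in C$. Lines 1 and 2 have resistance $\eta^2$, and all other lines have resistance $\eta^3$.

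There are no fixed loads and no reactive demands. The batteries start empty and cannot discharge. Their capacities are $M(1-\sigma\eta^2)$ at bus 2, $m+Kq$ at bus 3, and $1$ at each leaf. The battery at bus 2 takes at most one unit per period. The periods are as follows, and all capacities $\overline g_k(t)$ not listed are zero.

| Period | Generation capacity | Batteries allowed to charge |
|---|---|---|
| one for each vertex $u$ | $1$ at bus 1 and at each leaf $(u,\cdot)$ | buses 2 and 3, leaves $(u,\cdot)$ |
| one for each clique $C$ | $K-1$ at bus 1 | leaves $(\cdot,C)$ |
| last | $M+q$ at bus 1 | bus 3, all leaves |

The available energy totals $m+2Kq+M\le2N$. It exceeds the total battery capacity by exactly $\sigma M\eta^2$. The instance has polynomial size. It satisfies Assumptions 1–3 because $e(d(t))=O(\eta^2N)$.

*Step 2: Estimates for feasible points.* For a feasible point of $P$, let $\Delta$ be the total curtailment and $L=\sum_tL_1(t)$ the total loss. Let $\chi_u\in[0,1]$ be the energy stored at bus 2 in period $u$, so that $\sum_u\chi_u\le M$. Let $H_j:=\sum_{k\in\mathcal T_j}S_k$, which is real. In each period, (1) and (2) give
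$$v_j-v_i=2r_j(H_j-\sigma L_j)+\sigma r_j^2|I_j|^2 .\tag{11}$$

We have $\sum_t\sum_{k\ne0}|S_k(t)|\le4N$ and $v_k\ge0.8$. So $\sum_t|I_j(t)|^2=O(N^2)$ on every line. There are at most $N$ lines of resistance $\eta^3$, and their total loss is $O(\eta^3N^3)=o(\eta^2)$. In particular $L=O(\eta^2N^2)$.

Equation (11) for line 1 and the battery capacities give
$$0\le\frac{1-v_1(t)}{2\eta^2}\le\sigma L_1(t)-H_1(t),\qquad\sum_tH_1(t)\ge\sigma M\eta^2-\Delta .\tag{12}$$
Therefore
$$\Delta\ge\sigma(M\eta^2-L).\tag{13}$$

Suppose now that $\Delta\le\sigma M\eta^2$. Then $\sum_tH_1(t)\ge0$, and (12) yields
$$\sum_t|H_1(t)|\le2\sigma L=O(\eta^2N^2),\qquad1-v_1(t)=O(\eta^4N^2).\tag{14}$$
Since $|I_1|=|F_1|\le|H_1|+\sqrt\sigma L_1$, the total loss on line 1 is $O(\eta^6N^4)=o(\eta^2)$. Only line 2 remains, so
$$L=\eta^2\sum_u\frac{\chi_u^2}{v_2(u)}+o(\eta^2).\tag{15}$$

*Step 3: A large independent set gives $p_*\le a$.* Let $U$ be an independent set of size $M$. Use the following schedule.

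- In period $u\in U$, each leaf $(u,\cdot)$ stores its own generation. Bus 2 stores $1-\sigma\eta^2$, and bus 1 curtails $2\sigma^2\eta^4$.
- In period $u\notin U$, bus 3 stores all the generation.
- In period $C$, choose $K-1$ vertices $u\in C\setminus U$, and let each leaf $(u,C)$ store one unit. This is possible because $|C\cap U|\le1$.
- In the last period, fill the batteries at bus 3 and at the leaves. If $q'$ cliques meet $U$, the space left is $(M+q')+(q-q')=M+q$, as required.

Lemma 3.2 provides voltages with $v_k\ge1-o(1)$. We check the upper limits using (3).

In the clique periods and the last period, all $H_j\le0$. In a period $u\notin U$, we have $H_1=H_2=0$ and $H_3=-1$, while $H_j\le1$ at each leaf. Line 3 and the leaf lines have equal resistance. So all $v_k\le1$ in these periods.

In a period $u\in U$, we have $H_j\le0$ for $j\neq1$, so $v_k\le v_1$ for all $k\in[n]$. Put $b:=\sigma\eta^2(1-\sigma\eta^2)^2$. Then
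$$H_1=\sigma\eta^2-2\sigma^2\eta^4\le b,\qquad \sigma r_2|I_2|^2=b/v_2\ge b/v_1.$$
Equation (11) gives $v_1-1\le2\eta^2b(1-1/v_1)$. Since $2\eta^2b<1$, this excludes $v_1>1$.

The schedule is therefore feasible, with $\Delta=2\sigma^2M\eta^4\le\sigma M\eta^2$. By (15), its objective value is $(1+o(1))M\eta^2\le a$.

*Step 4: Independence number at most $m^\beta$ gives $p_*>\rho a$.* We show that every feasible point has $\Delta\ge(1-7/K)\sigma M\eta^2$. We may assume $\Delta\le\sigma M\eta^2=o(1)$, so that (14) and (15) apply.

Consider a leaf $l=(u,C)$ in period $u$. Add (11) for lines 3 and $l$, and use $v_l\le1$. This gives
$$H_3+S_l\le\frac{1-v_1}{2\eta^3}+2\sigma L_1=O(\eta N^2)=o(1).$$
Also $H_3=H_1-g_1+\chi_u\ge\chi_u-1-o(1)$. Hence $S_l\le1-\chi_u+o(1)$. The leaf generates at least $1-\Delta$, so it stores at least $\chi_u-o(1)$ in this period.

In period $C$, the leaves $(\cdot,C)$ together store $g_1-H_1\ge K-1-o(1)$. Their combined capacity is $K$. Thus every $K$-clique $C$ satisfies
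$$\sum_{u\in C}\chi_u\le1+o(1)\le2 .$$
The set $\{u:\chi_u>2/K\}$ therefore contains no $K$-clique. Its size is at most $(m^\beta+1)^{K-1}=O(m^{1-2\beta})$, which is at most $M/K$ for large $m$. It follows that
$$\sum_u\chi_u^2\le\frac MK+\frac2K\sum_u\chi_u\le\frac{3M}K .$$
By (15), $L\le7M\eta^2/K$, and (13) gives the claimed bound on $\Delta$. Hence $p_*\ge w\sigma(1-7/K)M\eta^2>\rho a$. ∎

*Remark 2:* Theorem 3.8 concerns the optimal value, so it applies to lower bounds as well as to algorithms that return schedules. Any relaxation that can be evaluated in polynomial time has worst-case ratio at least $w\sigma$ on this class, unless P = NP. This includes polynomial-time schemes based on cuts, bound tightening or moment relaxations.

## IV. Conclusion

We studied OPF over tree networks with storage and without load over-satisfaction. We assumed curtailable generation, no export of reactive power or stored energy, and light demand. For wasted energy, the worst-case ratio between the optimum and the dual bound then tends to $1+(X/R)^2$ as the demand-induced voltage drop vanishes, where X/R is the largest ratio allowed on a line. Semi-definite programming attains this ratio in the limit. With time-varying charging limits, no polynomial-time method attains a smaller constant unless P = NP.

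Our upper and lower bounds differ by the factor $1/(1-9\nu\sigma)$ at most, and the exact ratio at heavier demand remains open. So does the best ratio when the substation voltage is well below the upper limit. The upper bound does not cover line limits, reactive exports, binding lower voltage limits, or the objective $\|V\|^2$ of [1].
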